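# How many events does it take to force a linear trend under distribution shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mania and Sra explain why $h$ similar classifiers have nearly collinear accuracies on two distributions by assuming that the distributions are close on $6\binom h3$ events. We determine how far this number can be lowered by any choice of events. Suppose a weaker model beats a stronger one on at most a $\zeta$ fraction of the data. Then $\Theta(\min\{h,(1+\zeta h)/\varepsilon\})$ events are necessary and sufficient, in the worst case, to keep all residuals below $\varepsilon$. When $1\ll\zeta h\ll m\ll h$, the best guarantee that $m$ events can give for the line through the two extreme models is $(1+o(1))\,\zeta h/m$. The lower bounds hold even if the events are tailored to the models and the two distributions agree on them exactly. We also show that too few events allow many models to leave the trend at once.

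## 1 Introduction

When classifiers are evaluated on a new test set, their new accuracies are often close to a linear function of their old ones [12, 14]. Mania and Sra [10] derive this pattern from two hypotheses. The first is that a weaker model is rarely correct where a stronger one is wrong. The second is that the two distributions give similar probabilities to six events for each triplet of models. Both hypotheses have been examined on image classifiers [1, 10].

Mania and Sra stress that the second hypothesis involves only finitely many events, and that a shorter list would admit more shifts. They also observe that the triplets containing both extreme models are enough, which leaves $6(h-2)$ events for $h$ models. Yet $h$ events suffice for a trivial reason: one can assume outright that no model's accuracy changes. This raises two questions.

> **Q1.** *Can model similarity force a linear trend with far fewer events than models?*
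>
> **Q2.** *How badly can the trend fail when the list of events is too short?*

We answer both with matching upper and lower bounds. If the models' sets of correct predictions are exactly nested, the number of events need not depend on $h$. If they are nested only up to an error $\zeta>0$, it must grow linearly with $h$. For large $h$ and tolerance $\varepsilon>\zeta$, similarity shortens the trivial list by a factor of order $\varepsilon/\zeta$ and no more. For tolerances well below $\zeta$, it cannot even halve that list.

Other work derives accuracy trends from specific data models [7, 12] or exhibits shifts under which the trend fails [6, 15]. Those counterexamples do not have to pass a prescribed test of closeness. Ours must pass an arbitrary list of tests, chosen with full knowledge of the models. We know of no earlier lower bound on the length of such a list.

## 2 Main results

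Let $\mathbb P$ and $\mathbb Q$ be distributions on $\mathcal X\times\mathcal Y$, and let $A_i$ be the event that model $f_i$ is correct. Write $\mu_i=\mathbb P(A_i)$ and $\tilde\mu_i=\mathbb Q(A_i)$. We number the models so that $\mu_1\le\dots\le\mu_h$. The similarity hypothesis of [10] is the following.

**Assumption 1.** *If $\mu_i\le\mu_j$, then $\mathbb P(A_i\setminus A_j)\le\zeta$.*

The set of models is *ordered* if this holds with $\zeta=0$.

When $L:=\mu_h-\mu_1>0$, the *chord* is the line $\ell$ through $(\mu_1,\tilde\mu_1)$ and $(\mu_h,\tilde\mu_h)$. We set
$$r(\mathbb Q)=\max_i|\tilde\mu_i-\ell(\mu_i)|.$$
If some line has all residuals at most $\rho$, then the chord is within $\rho$ of that line on $[\mu_1,\mu_h]$. Hence the largest residual of the best line lies between $r(\mathbb Q)/2$ and $r(\mathbb Q)$.

### 2.1 Closeness on a list of events

A *statistic* is a bounded measurable function on $\mathcal X\times\mathcal Y$. We identify events with their indicators.

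**Definition 1.** *Let $\delta_1,\delta_2,\nu_1,\nu_2\ge0$. The distribution $\mathbb Q$ is* close *to $\mathbb P$ on a list of events if every event $E$ in the list satisfies*
$$(1-\delta_1)\mathbb P(E)-\nu_1\le\mathbb Q(E)\le(1+\delta_2)\mathbb P(E)+\nu_2. \tag{1}$$
*It* matches *$\mathbb P$ on a list of statistics if each statistic has the same expectation under $\mathbb P$ and $\mathbb Q$.*

Mania and Sra impose (1) on their triplet events. Matching implies (1) for all values of the parameters, so a lower bound proved for matching applies to all of them.

**Problem 1.** *Determine*
$$R(h,m,\zeta)=\sup_{\mathbb P,\,f_1,\dots,f_h}\ \ \inf_{E_1,\dots,E_m}\ \ \sup_{\mathbb Q}\ r(\mathbb Q),$$
*where the models satisfy Assumption 1 and $L>0$, and $\mathbb Q$ matches $\mathbb P$ on the events $E_1,\dots,E_m$.*

We first show that a well-chosen short list does give a linear trend.

**Proposition 1.** *Suppose Assumption 1 holds and $L>0$. For every integer $g\ge1$ there is a list of at most $8g$ events such that any $\mathbb Q$ satisfying (1) on the list obeys, for all $i$,*
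$$|\tilde\mu_i-\ell(\mu_i)|\le(\delta_1+\delta_2)\left(\frac{(\mu_h-\mu_i)(\mu_i-\mu_1)}{L}+\zeta\right)+\nu_1+\nu_2+(1+\delta_2)\frac{L+\zeta h}{g}.$$

At $\zeta=0$, the first term is the leading term of [10, Proposition 1] for the triplet $(f_1,f_i,f_h)$. The last term is the cost of using few events. Our main result shows that this cost is unavoidable.

**Theorem 1.**

*(i) There is an absolute constant $c>0$ such that, for all $h\ge6$, $1\le m\le h/2$ and $\zeta\in[0,1]$,*
$$c\min\left\{1,\frac{1+\zeta h}{m}\right\}\le R(h,m,\zeta)\le16\min\left\{1,\frac{1+\zeta h}{m}\right\}.$$

*(ii) If $\zeta h\to\infty$, $\zeta h/m\to0$ and $m/h\to0$, then*
$$R(h,m,\zeta)=(1+o(1))\,\frac{\zeta h}{m}.$$

*Both lower bounds remain true if the $m$ events are replaced by $m$ arbitrary statistics.*

The $h$ events $A_1,\dots,A_h$ give residual zero. Combining this fact with Proposition 1 and part (i) answers Q1.

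**Corollary 1.** *For $h\ge6$ and $0<\varepsilon<c$, the least $m$ with $R(h,m,\zeta)\le\varepsilon$ is $\Theta(\min\{h,(1+\zeta h)/\varepsilon\})$.*

A single outlier would be enough for Theorem 1. The next result answers Q2. It displaces as many models as there are statistics, and it allows the original accuracies to be prescribed.

**Theorem 2.** *Let $c_0=10^{-5}$, $0<\zeta\le1/10$ and $\zeta\le\mu_1\le\dots\le\mu_h<1$. There exist $\mathbb P$ and models with these accuracies, satisfying Assumption 1, with the following property. For every $1\le m\le c_0h$ and every list of at most $m$ statistics, there is a matching $\mathbb Q$ under which every line has residual at least*
$$c_0\,(1-\mu_h)\min\{1,\zeta h/m\}$$
*at $m$ or more of the models.*

Section 3 shows that this number of outliers has the right order when $\mu_h$ is bounded away from one.

### 2.2 Examples and notation

We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. Any events $A_1,\dots,A_h$ in a probability space $\Omega$ arise from classifiers: take $\mathcal X=\Omega$, let the label always be $1$, and let $f_i$ be the indicator of $A_i$. We therefore describe models by their events. In both examples below, $A_1=\emptyset$ and $A_h=\Omega$, so the chord is the diagonal for every $\mathbb Q$ on $\Omega$.

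**Example 1.** Let $\mathbb P$ be uniform on $[h-1]$ and let $A_i=[i-1]$. These models are ordered. Given $m$ statistics, Carathéodory's theorem provides a matching $\mathbb Q$ supported on at most $m+1$ points. Some point $i$ has mass at least $1/(m+1)$, so
$$(\tilde\mu_{i+1}-\mu_{i+1})-(\tilde\mu_i-\mu_i)\ge\frac1{m+1}-\frac1{h-1}.$$
If $h\ge6$ and $m\le h/2$, then $m+1\le\frac45(h-1)$. Hence, for every $\zeta$,
$$R(h,m,\zeta)\ge\frac1{10(m+1)}. \tag{2}$$

**Example 2.** Let $N=h-2$ and let $1\le n\le\zeta N$ be an integer. A data point is a uniformly random sequence $\omega=(i_1,\dots,i_n)\in[N]^n$, and $S(\omega)$ is the set of its entries. The models are $\emptyset,B_1,\dots,B_N,\Omega$, where
$$B_j=\{\omega:j\in S(\omega)\}.$$
Since $\mathbb P(B_j)\le n/N\le\zeta$, Assumption 1 holds. We will show that these models can have a residual of about $n/m$, which is larger than (2) by a factor of order $n$.

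## 3 What model dominance provides

Assumption 1 allows a few events to control a whole group of models, because the union and the intersection of the group have similar probabilities.

**Proof of Proposition 1.** Put $\varepsilon=(L+\zeta h)/g$. The numbers $\mu_i+\zeta i$ are nondecreasing and lie in an interval of length $g\varepsilon$. We can therefore split $[h]$ into at most $g$ groups $\{a,\dots,b\}$, each with $\mu_b-\mu_a+(b-a)\zeta\le\varepsilon$.

Let $U$ and $I$ be the union and intersection of $A_a,\dots,A_b$. Assumption 1 gives $\mathbb P(U)\le\mu_b+(b-a)\zeta$ and $\mathbb P(I)\ge\mu_a-(b-a)\zeta$. Thus every $i$ in the group satisfies
$$\mathbb P(U)-\mu_i\le\varepsilon,\qquad\mu_i-\mathbb P(I)\le\varepsilon. \tag{3}$$
The group contributes the eight events $D\setminus A_j$ and $A_j\setminus D$, for $D\in\{U,I\}$ and $j\in\{1,h\}$.

Fix $i$ in the group and set $\lambda=(\mu_h-\mu_i)/L$. For a distribution $M$ and an event $D$, define
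$$M^+(D)=\lambda M(D\setminus A_1)+(1-\lambda)M(D\setminus A_h),$$
$$M^-(D)=\lambda M(A_1\setminus D)+(1-\lambda)M(A_h\setminus D).$$
Then $M^+(D)-M^-(D)=M(D)-\lambda M(A_1)-(1-\lambda)M(A_h)$. In particular,
$$\mathbb P^+(A_i)=\mathbb P^-(A_i)\le\lambda\zeta+(1-\lambda)(\zeta+\lambda L)=\zeta+\lambda(1-\lambda)L=:\Delta.$$
Since $I\subseteq A_i\subseteq U$, both $\mathbb P^-(U)$ and $\mathbb P^+(I)$ are at most $\Delta$. By (1) and (3),
$$\tilde\mu_i-\ell(\mu_i)\le\mathbb Q^+(U)-\mathbb Q^-(U)\le(1+\delta_2)\varepsilon+(\delta_1+\delta_2)\mathbb P^-(U)+\nu_1+\nu_2,$$
$$\ell(\mu_i)-\tilde\mu_i\le\mathbb Q^-(I)-\mathbb Q^+(I)\le(1+\delta_2)\varepsilon+(\delta_1+\delta_2)\mathbb P^+(I)+\nu_1+\nu_2.$$
These two inequalities prove the claim. ∎

Taking $g=\lfloor m/8\rfloor$ when $m\ge8$, and using $r\le1$ in general, gives the upper bound in Theorem 1(i). The sharper list needed for part (ii) is in Appendix A.

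Far fewer statistics suffice if some outliers are tolerated.

**Proposition 2.** *Under Assumption 1, for every $\varepsilon>0$ there is a list of at most $2\lceil2/\varepsilon\rceil+1$ statistics such that any matching $\mathbb Q$ has $|\tilde\mu_i-\mu_i|\le\varepsilon$ for all but at most $4\zeta h/\varepsilon$ models.*

**Proof.** Split $[0,1]$ into $\lceil2/\varepsilon\rceil$ equal bins. Let $i^-$ and $i^+$ be the first and last models in the bin containing $\mu_i$. The list consists of the events $A_{i^\pm}$ and the single statistic
$$\sum_i\left(\mathbf 1_{A_{i^-}\setminus A_i}+\mathbf 1_{A_i\setminus A_{i^+}}\right).$$
Let $e_i$ be the $\mathbb Q$-expectation of the $i$th summand. Matching gives $\sum_ie_i\le2\zeta h$ and $\mu_{i^-}-e_i\le\tilde\mu_i\le\mu_{i^+}+e_i$. Finally, at most $4\zeta h/\varepsilon$ of the $e_i$ exceed $\varepsilon/2$. ∎

Suppose that $\zeta\le\varepsilon$, that $\varepsilon$ is small, that $\zeta h$ is large, and that $\mu_h$ is bounded away from one. Then the worst-case number of models with residual above $\varepsilon$ behaves as follows.

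- A list of length $O(1/\varepsilon)$ reduces it to $O(\zeta h/\varepsilon)$, by Proposition 2.
- It remains $\Omega(\zeta h/\varepsilon)$ until the length of the list reaches order $\zeta h/\varepsilon$, by Theorem 2.
- A further constant factor in length reduces it to zero, by Proposition 1.

## 4 The reach of a matching shift

To prove lower bounds, we need to know how far a matching distribution can move an expectation.

**Lemma 1.** *Let $\Omega$ be finite, and let $W$ be a linear space of functions on $\Omega$ that contains the constants. For every $G:\Omega\to\mathbb R$,*
$$\max\{\mathbb E_{\mathbb Q}G:\ \mathbb Q\text{ matches }\mathbb P\text{ on }W\}=\min\{\mathbb E_{\mathbb P}u:\ u\in W,\ u\ge G\}.$$

**Proof.** The left side is a feasible, bounded linear program in the masses $\mathbb Q(\omega)\ge0$. The right side is its dual. ∎

This is the standard duality between moment matching and one-sided approximation. Bazzi [2] used it in pseudorandomness, and Gollakota, Klivans and Kothari [5] used it in testable learning. In those works $W$ consists of low-degree polynomials. We need to rule out every space $W$ of a given dimension.

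Statistical query lower bounds for distribution shift, such as those in [16], also cover arbitrary statistics, but they rely on the answers being inexact. When the answers are exact, one generic statistic separates $\mathbb P$ from any fixed finite family of alternatives. Our shifts must therefore be built from the list itself.

## 5 Main arguments

Section 5.1 proves Theorem 1 by constructing weights that certify a lower bound on the minimum in Lemma 1. Section 5.2 uses a separate volume argument to move many models at once. Section 5.3 considers models that are similar under both distributions.

### 5.1 Proof of Theorem 1

We use the following normalization, due to Lewis [8]. Appendix B recalls its short proof.

**Lemma 2.** *Let $b_1,\dots,b_N$ be nonzero vectors spanning $\mathbb R^s$. There is an invertible matrix $T$ such that $Tb_j=\beta_j\theta_j$, where $\beta_j>0$, $\|\theta_j\|_2=1$ and $\sum_j\beta_j\theta_j\theta_j^\top=I$. In particular, $\sum_j\beta_j=s$.*

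The central step says that a positive quadrature rule with $d$ constraints can place mass about $n/d$ on $n\ll d$ random nodes.

**Lemma 3.** *Let $V\subseteq\mathbb R^N$ be a subspace that contains the all-ones vector and has dimension at most $d\le N$. Let $\eta\in(0,1)$ satisfy $\eta^3d\ge16$. To each $\omega\in[N]^n$ one can assign positive weights $w_1(\omega),\dots,w_N(\omega)$ such that*
$$\sum_jw_j(\omega)v_j=\sum_jv_j\quad\text{for all }v\in V, \tag{4}$$
*and such that, for uniformly random $\omega$,*
$$\frac1N\,\mathbb E\sum_{j\in S(\omega)}w_j(\omega)\ \ge\ \frac{1-\eta}{1+\eta}\cdot\frac nd\left(1-\frac{6n}{\eta d}-\sqrt{\frac nN}\right)_+^2.$$

Neumayer, Schäfer and Ullrich [13] use Lewis's normalization to place an entire positive rule on $O(d\log d)$ random nodes. Lemma 3 concerns the opposite regime of few nodes, and it loses no logarithm.

The proof reveals the nodes one at a time and multiplies the weight of each new node by about $N/d$. The weights form a martingale that preserves the linear constraints, a device familiar from balanced sampling [4] and discrepancy theory [9]. We track $\sum_j\sqrt{w_j}$ to show that early steps leave enough weight for later ones.

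**Proof.** Put $\tau=1/(\eta d)$, so that $\tau\le\eta^2/16$ and $\tau N\ge1$. Let $a_1,\dots,a_N$ be the rows of a matrix whose columns form a basis of $V$. No row is zero, because $V$ contains the all-ones vector. Condition (4) reads $\sum_jw_ja_j=\sum_ja_j$, and it implies $\sum_jw_j=N$.

We start from $w^{(0)}=(1,\dots,1)$ and define $w^{(t)}$ from $w^{(t-1)}$ and $i_t$.

*One step.* Let $w=w^{(t-1)}$ be positive and satisfy (4). Apply Lemma 2 to the vectors $w_ja_j$, and define
$$\gamma_i=\frac{1-\eta}{\beta_i+\eta d/N},\qquad z_{ij}=\gamma_i\mathbf 1\{i=j\}-\gamma_i\beta_i\langle\theta_i,\theta_j\rangle,\qquad\bar z_j=\frac1N\sum_iz_{ij}.$$
The update is
$$w^{(t)}_j=w_j(1+Z_j),\qquad Z_j=z_{i_tj}-\bar z_j.$$
Since $\sum_j\beta_j\theta_j\theta_j^\top=I$, we have $\sum_jz_{ij}\beta_j\theta_j=0$ for every $i$. Thus $\sum_jz_{ij}w_ja_j=0$, and the update preserves (4). Moreover, $Z_j$ has conditional mean zero, so each coordinate of $w^{(t)}$ is a martingale.

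We have $\gamma_i\beta_i\le1-\eta$ and $\gamma_i\le\tau N$. Therefore
$$\frac1N\sum_i\big(\gamma_i\beta_i\langle\theta_i,\theta_j\rangle\big)^2\le\tau\sum_i\beta_i\langle\theta_i,\theta_j\rangle^2=\tau. \tag{5}$$
By Cauchy–Schwarz, $|\bar z_j|\le\tau+\sqrt\tau\le2\sqrt\tau\le\eta/2$. It follows that
$$1+Z_j\ge\eta/2+\gamma_j\mathbf 1\{i_t=j\}. \tag{6}$$
In particular, the weights stay positive.

*The weights stay spread out.* For every $Z\ge-1$,
$$\sqrt{1+Z}=1+\frac Z2-\frac{(\sqrt{1+Z}-1)^2}{2}\ge1+\frac Z2-\frac{\min\{|Z|,Z^2\}}2.$$
Condition on $i_1,\dots,i_{t-1}$. The case $i_t=j$ has probability $1/N$, and in that case $|Z_j|\le\gamma_j+1\le2\tau N$. In all other cases we use $Z_j^2\le2z_{i_tj}^2+2\bar z_j^2$ together with (5). The conditional mean of $\min\{|Z_j|,Z_j^2\}$ is therefore at most $2\tau+2\tau+8\tau=12\tau$. By induction, for $t\le n$,
$$\mathbb E\sum_j\sqrt{w_j^{(t)}}\ge N(1-6\tau)^t\ge N(1-6n\tau). \tag{7}$$

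*Each new node gains weight.* Let $S_t=\{i_1,\dots,i_t\}$ and
$$X_t=\sum_{i\notin S_{t-1}}\sqrt{w_i^{(t-1)}}.$$
The weights sum to $N$, so the omitted terms total at most $\sqrt{nN}$. Then (7) gives
$$\mathbb EX_t\ge N\left(1-6n\tau-\sqrt{n/N}\right)_+.$$

Count each element of $S_n$ at its first appearance. The martingale property and (6) yield
$$\mathbb E\sum_{j\in S_n}w_j^{(n)}=\sum_{t=1}^n\mathbb E\left[\mathbf 1\{i_t\notin S_{t-1}\}\,w^{(t)}_{i_t}\right]\ge\sum_{t=1}^n\frac1N\,\mathbb E\sum_{i\notin S_{t-1}}\gamma_iw_i^{(t-1)},$$
where the $\gamma_i$ are those of step $t$. Since $\sum_i1/\gamma_i\le(1+\eta)d/(1-\eta)$, Cauchy–Schwarz shows that the innermost sum is at least
$$\frac{1-\eta}{(1+\eta)d}\,X_t^2.$$
The lemma follows from $\mathbb EX_t^2\ge(\mathbb EX_t)^2$, with $w(\omega)=w^{(n)}$. ∎

**Applying the lemma.** Take the models of Example 2 and any $m$ statistics. Let $W$ be spanned by these statistics and the constants. By Lemma 1 there are functions $u_j\in W$ with
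$$u_j\ge\mathbf 1_{B_j},\qquad\mathbb E_{\mathbb P}u_j=\max_{\mathbb Q\text{ matching}}\mathbb Q(B_j).$$
The matrix $(u_j(\omega))_{j,\omega}$ has rank at most $m+1$. Its columns and the all-ones vector therefore span a space $V$ of dimension at most $d=m+2$. Suppose $d\le N$ and $\eta^3d\ge16$. For every $\omega$, the weights of Lemma 3 give
$$\sum_ju_j(\omega)=\sum_jw_j(\omega)u_j(\omega)\ge\sum_{j\in S(\omega)}w_j(\omega).$$
Take expectations and divide by $N$. We obtain an index $j$ and a matching $\mathbb Q$ with
$$r(\mathbb Q)\ge\mathbb Q(B_j)-\mathbb P(B_j)\ge\frac{1-\eta}{1+\eta}\cdot\frac nd\left(1-\frac{6n}{\eta d}-\sqrt{\frac nN}\right)_+^2-\frac nN. \tag{8}$$

**Lower bound in (ii).** Take $n=\lfloor\zeta N\rfloor$. The hypotheses imply $d\to\infty$, $d/N\to0$ and $n/d=(1+o(1))\zeta h/m\to0$. For fixed $\eta$, the right side of (8) is $\big(\frac{1-\eta}{1+\eta}-o(1)\big)\zeta h/m$. Now let $\eta\to0$.

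**Lower bound in (i).** If $\zeta N<1$ or $d<16000$, then $\min\{1,(1+\zeta h)/m\}=O(1/m)$, and (2) suffices. Otherwise take
$$\eta=1/10,\qquad n=\lfloor\min\{\zeta N,\ d/6000\}\rfloor\ge1.$$
Here $d/N\le0.51$, $6n/(\eta d)\le0.01$ and $\sqrt{n/N}\le0.013$. Thus (8) gives
$$\mathbb Q(B_j)-\mathbb P(B_j)\ge(0.78-0.51)\frac nd\ge\frac n{4d}. \tag{9}$$
Because $\zeta h\ge1$, this is at least a constant multiple of $\min\{1,(1+\zeta h)/m\}$. Together with Section 3 and Appendix A, this proves Theorem 1. ∎

### 5.2 Proof of Theorem 2

Let $P$ be the law of $\xi\in\{0,1\}^h$ with independent Bernoulli($\zeta$) coordinates. For another law $Q$ of $\xi$, write $\pi_i=Q(\xi_i=1)$.

Fix disjoint blocks $J_1,\dots,J_k\subseteq[h]$ of size $K$. Let $q=1-(1-\zeta)^K$ be the probability that a given block contains a one. When there are many more blocks than constraints, a single coordinate in almost every block can be given probability almost $q$.

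**Lemma 4.** *Let $W$ be a space of functions on $\{0,1\}^h$ that contains the constants and has dimension at most $d$. For every $\eta>0$ there are indices $y_b\in J_b$ and a law $Q$ matching $P$ on $W$ such that*
$$\frac1k\sum_{b=1}^k\min\{\pi_{y_b},q\}\ge\frac q{1+\eta}\left(1-\sqrt{\frac{d\ln(1+1/\eta)}{2k}}\right).$$

**Proof.** Put $J=J_1\times\dots\times J_k$. Let $v>0$ be the maximum of $\sum_b\min\{\pi_{y_b},q\}$ over $y\in J$ and matching $Q$.

*One majorant for each $y$.* We have $\min\{\pi,q\}=\min_{\alpha\in[0,1]}(\alpha\pi+(1-\alpha)q)$. By the minimax theorem, each $y$ has a vector $\alpha(y)\in[0,1]^k$ such that
$$G_y(\xi)=\sum_b\big[\alpha_b(y)\,\xi_{y_b}+(1-\alpha_b(y))\,q\big]$$
has expectation at most $v$ under every matching $Q$. By Lemma 1, $G_y\le u_y$ for some $u_y$ in
$$C=\{u\in W:\ u\ge0,\ \mathbb E_Pu\le v\}.$$
This set is convex. It is compact because $P$ has full support, and it has the constant $v/2$ in its interior relative to $W$.

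*One majorant for many $y$.* We use the shrinking argument that Blum and Kalai [3] applied to universal portfolios. Draw $F$ uniformly from $(1+\eta)C$. This body contains $u_y+\eta C$, and every member of $u_y+\eta C$ is pointwise at least $u_y$. Comparing volumes gives
$$\Pr(F\ge u_y)\ge e^{-\Lambda},\qquad\Lambda=d\ln(1+1/\eta).$$
Average over $y$. We find a fixed $F$ with $\mathbb E_PF\le(1+\eta)v$ and a set $Y\subseteq J$ with $|Y|\ge e^{-\Lambda}|J|$, such that $F\ge G_y$ for all $y\in Y$.

*The common majorant has a large mean.* Draw $\xi\sim P$, and let $e_b$ indicate that block $b$ contains a one. If $e_b=1$, choose $\sigma_b$ uniformly among the ones of that block. Otherwise choose $\sigma_b$ uniformly from $J_b$. Make these choices independently across blocks.

Then $\xi_{\sigma_b}=e_b$ for every $b$. By symmetry within blocks and independence across blocks, $\sigma$ is uniform on $J$ and independent of $(e_1,\dots,e_k)$.

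Let $y=y(\sigma)$ be a point of $Y$ nearest to $\sigma$ in Hamming distance, and let $D$ be that distance. Changing one coordinate of $\sigma$ changes $D$ by at most one. The bounded differences inequality [11] therefore gives $\Pr(D\le\mathbb ED-s)\le e^{-2s^2/k}$ for $s\ge0$. Taking $s=\mathbb ED$ and using $\Pr(D=0)\ge e^{-\Lambda}$, we get $\mathbb ED\le\sqrt{k\Lambda/2}$.

All summands of $G_y$ are nonnegative, so
$$F(\xi)\ge\sum_{b:\,y_b=\sigma_b}\big[\alpha_b(y)\,e_b+(1-\alpha_b(y))\,q\big].$$
Conditionally on $\sigma$, this sum has $k-D$ terms, each with mean $q$. Hence $(1+\eta)v\ge q\big(k-\sqrt{k\Lambda/2}\big)$, as claimed. ∎

**The models.** A data point is a pair $(T,\xi)$, where $T$ is uniform on $[0,1]$ and $\xi\sim P$ is independent of $T$. Define $t_i\in[0,1)$ by $1-\mu_i=(1-t_i)(1-\zeta)$, and set
$$A_i=\{T\le t_i\}\cup\{\xi_i=1\}.$$
These models have the prescribed accuracies. If $\mu_i\le\mu_j$, then $A_i\setminus A_j\subseteq\{\xi_i=1\}$, so Assumption 1 holds.

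**The shift.** We change only the law of $\xi$, keeping $T$ uniform and independent. Then
$$\tilde\mu_i=\mu_i+(1-\mu_i)\frac{\pi_i-\zeta}{1-\zeta}. \tag{10}$$
Let $W$ be spanned by the constants, the function $\sum_i\xi_i$, and the given statistics averaged over $T$. Any $Q$ that matches $P$ on $W$ yields a $\mathbb Q$ that matches $\mathbb P$ on the given list.

Set $d=m+2$, $k=625d$ and $K=\lfloor h/k\rfloor$. Note that $k\le1875m\le h/50$. Let the blocks be consecutive intervals starting at $1$. Fewer than $k$ indices are left over.

Lemma 4 with $\eta=1/20$ gives a matching $Q$ with $\sum_b\min\{\pi_{y_b},q\}\ge0.9\,qk$. Call model $i$ *high* if $\pi_i\ge q/2$, and *low* if $\pi_i\le2\zeta$. All but at most $k/5$ blocks contain a high model. Since $\sum_i\pi_i=\zeta h$, at least $h/2$ models are low.

**No line fits.** Put $M=\min\{1,\zeta K\}$ and $\rho=(1-\mu_h)M/20$. We have $q\ge1-e^{-\zeta K}\ge0.6M$ and $\zeta\le0.1M$, so $q/2-2\zeta\ge0.1M$. Consider the line
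$$\ell_0(\mu)=\mu+(1-\mu)\frac{\zeta}{1-\zeta}.$$
By (10), low models lie on or below $\ell_0$, and high models lie at least $2\rho$ above it.

Given a line $\ell'$, say that it *fits* a model if the residual is less than $\rho$. Suppose $\ell'$ fails to fit fewer than $m$ models. Then it fits at least $h/2-m-k\ge0.47h$ low models inside the blocks. Let $i$ and $i'$ be the first and last of these.

The interval $[i,i']$ contains at least $0.47k-2\ge0.45k$ whole blocks. It therefore contains at least $k/4>m$ high models, and $\ell'$ fits one of them, say $f_j$. We have $\ell'<\ell_0+\rho$ at $\mu_i$ and at $\mu_{i'}$, hence also at $\mu_j$. This gives $\tilde\mu_j<\ell_0(\mu_j)+2\rho$, contradicting the fact that $f_j$ is high.

Finally, $K\ge h/(3750m)$, so $\rho\ge c_0(1-\mu_h)\min\{1,\zeta h/m\}$. ∎

### 5.3 Discussion of dominance under both distributions

One might hope to certify much smaller residuals by imposing Assumption 1 under $\mathbb Q$ as well. Even then, $\lfloor h/2\rfloor$ statistics leave a residual of order $\zeta$.

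To see this, let $h\ge32000$, $4/h\le\zeta\le1$ and $m=\lfloor h/2\rfloor$. Use Example 2 with $n=\lfloor\min\{\zeta N/2,\ d/6000\}\rfloor$, where $d=m+2$. The computation behind (9) gives a matching $\mathbb Q$ that raises some accuracy by at least $n/(4d)\ge n/(4N)$.

Mixtures of $\mathbb P$ and $\mathbb Q$ also match. By continuity, one of them has largest increase exactly $n/(4N)$. Under this mixture every $B_j$ has probability at most $5n/(4N)\le\zeta$, so Assumption 1 holds for it. Its residual is at least $n/(4N)=\Omega(\zeta)$.

## 6 Conclusion

The approach of Mania and Sra works with $O((1+\zeta h)/\varepsilon)$ events at an additive cost of order $\varepsilon$. Unless the trivial list of $h$ events is shorter, no choice of events or statistics improves on this order in the worst case. Ordered and approximately ordered models thus behave very differently. At a fixed tolerance, a bounded number of events can explain a trend among arbitrarily many ordered models, while any fixed $\zeta>0$ requires a number proportional to $h$.

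These results concern the worst case over sets of models, and the constants in our finite bounds are too weak to be informative for a testbed of a few dozen classifiers. Two questions remain. First, if residuals are measured from the best line instead of the chord, Theorem 1(ii) places the leading constant between $1/2$ and $1$ without determining it. Second, our hard examples give each model its own nearly independent departures from a common ordering. Do the departures of trained models share enough structure to allow a shorter list?

## Appendix A. Proof of the upper bound in Theorem 1(ii)

Set $b=\lceil m/\sqrt{\zeta h}\rceil=o(m)$ and $K=\lceil h/(m-2b-1)\rceil$. Split $[0,1]$ into $b$ equal bins. Call the first model in each nonempty bin its *anchor*. Divide the models of each bin into as few groups of size at most $K$ as possible. There are at most $h/K+b$ groups.

The list contains $A_h$, the events $A_a$ of all anchors, and one event $D$ for each group. The event $D$ occurs when the group, together with its anchor, includes both a correct and an incorrect model. The total number of events is at most $h/K+2b+1\le m$.

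Let $j_0<\dots<j_s$, with $s\le K$, enumerate a group together with its anchor $j_0$. A point of $D$ lies either in $A_{j_t}\setminus A_{j_{t+1}}$ for some $t<s$, or in $A_{j_s}\setminus A_{j_0}$. Each event of the first kind has probability at most $\zeta$, and the last event has probability at most $\zeta+1/b$. Thus $\mathbb P(D)\le(K+1)\zeta+1/b$.

Now let $\mathbb Q$ match $\mathbb P$ on the list. Since $f_1$ is an anchor and $A_h$ is listed, the chord is the diagonal. Every model $i$ in the group satisfies
$$|\tilde\mu_i-\mu_i|\le\mathbb Q(D)+|\mu_{j_0}-\mu_i|\le\frac{\zeta h}{m-2b-1}+2\zeta+\frac2b=(1+o(1))\frac{\zeta h}m.$$
The last step uses $\zeta=o(\zeta h/m)$ and $1/b\le\sqrt{\zeta h}/m$. ∎

## Appendix B. Proof of Lemma 2

Maximize $|\det T|$ subject to $\sum_j\|Tb_j\|_2\le s$. The feasible set is compact because the $b_j$ span $\mathbb R^s$. A maximizer is invertible and makes the constraint tight. Write $Tb_j=\beta_j\theta_j$ with $\beta_j>0$ and $\|\theta_j\|_2=1$.

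This $T$ also maximizes the scale-invariant function $\ln|\det T|-s\ln\sum_j\|Tb_j\|_2$. Differentiating along $(I+xH)T$ at $x=0$ gives
$$\operatorname{tr}H=\sum_j\beta_j\,\theta_j^\top H\theta_j$$
for every matrix $H$. Hence $\sum_j\beta_j\theta_j\theta_j^\top=I$. ∎
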